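# Loss Landscapes of Linear Autoencoders with a Normalized Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear autoencoder (LAE) with weight decay has been interpreted as MAP estimation in the model $x=W_2W_1x+\varepsilon$. Its encoder and decoder are transposes at every critical point, and its $k$ hidden units learn $k$ principal directions. The likelihood of this model, however, contains a Jacobian factor that the LAE loss omits. We restore the factor and determine the entire landscape. The decoder becomes the transposed encoder followed by a reflection, and we find the exact threshold at which this reflection is nontrivial. The same $k$ units now learn up to $2k$ eigenvectors, $k$ from each end of the spectrum. When all $2k$ are learned, the minima form a copy of $\mathrm O_k\times\mathrm O_k$, twice the dimension that latent rotations explain. We parameterize all critical points, prove that the loss is Morse–Bott, and compute every index. No spurious local minimum has positive Jacobian.

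## 1 Introduction

Let the columns of $X\in\mathbb R^{m\times n}$ be centered observations, and let $S=XX^\intercal$. We assume that $S$ has distinct eigenvalues $s_1>\dots>s_m>0$, with unit eigenvectors $u_1,\dots,u_m$. An LAE has an encoder $W_1\in\mathbb R^{k\times m}$ and a decoder $W_2\in\mathbb R^{m\times k}$. With weight decay $\lambda>0$, its loss is
$$\mathcal L_\sigma=\|X-W_2W_1X\|_F^2+\lambda\big(\|W_1\|_F^2+\|W_2\|_F^2\big).$$

Kunin et al. (2019) determined the critical points of $\mathcal L_\sigma$. Their Transpose Theorem says that all of them are *tied*, meaning $W_2=W_1^\intercal$. They proposed this as a way for forward and backward synapses to align. They also gave $\mathcal L_\sigma$ a generative reading, in which the weights have Gaussian priors and
$$x=W_2W_1x+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\nu I), \tag{1}$$
with $\nu=1$.

The loss $\mathcal L_\sigma$ arises from (1) if the $x$ on the right is treated as a fixed covariate. To generate data, one must instead solve for $x$. Writing $M=I-W_2W_1$, the solution $x=M^{-1}\varepsilon$ has density proportional to $|\det M|\exp(-\|Mx\|^2/2\nu)$. Suppose the weights have prior variance $\nu/\lambda$. Up to scale and an additive constant, the negative log posterior is then
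$$\mathcal L_\tau=\mathcal L_\sigma-2\tau\log|\det M|,\qquad \tau=n\nu .$$
We call this the **normalized loss**. The new term grows with $n$ as fast as the reconstruction error does.

What does the model (1) learn, and does weight decay still tie its weights? In this paper we answer both questions. The weights stay tied exactly when $s_m>\tau-\lambda$. Below this threshold they untie, which lets each hidden unit encode a direction of high variance and a direction of low variance at once.

### 1.1 Related work

Baldi and Hornik (1989) found the critical points of the unregularized LAE. After Kunin et al. (2019), exact landscapes were obtained for non-uniform weight decay (Bao et al., 2020), linear variational autoencoders (Lucas et al., 2019), and regularized deep matrix factorization (Chen et al., 2025). In all of these, as in probabilistic PCA (Tipping and Bishop, 1999), a bottleneck of width $k$ selects at most $k$ directions. Extreme components analysis (Welling et al., 2003) mixes principal and minor directions, but also spends one component on each.

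The map $x\mapsto Mx$ is a linear Sylvester flow (van den Berg et al., 2018). Feinman and Parthasarathy (2019) relate unconstrained linear flows to PCA, and Kong and Chaudhuri (2020) study the expressive power of Sylvester flows. Equation (1) is also a cyclic structural equation model, for which the Jacobian factor is standard (Drton et al., 2019). We know of no description of the regularized low-rank landscape in either literature.

The count $2k$ has precedents as a statement about expressivity. Del Corso et al. (2019) prove that a matrix is unitary plus rank $k$ exactly when it has at most $k$ singular values on each side of $1$. This identifies the covariances available to (1), and hence the unregularized optimal covariance. Their $2\times2$ construction is, up to signs, the case $k=1$ of our parameterization. Low-rank recurrent connections are also known to create covariance outliers at both ends of the spectrum (Hu and Sompolinsky, 2022; Mastrogiuseppe et al., 2025). Our subject is which weights regularization selects, and what the rest of the landscape looks like.

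In Section 4.2 we borrow the sign characteristic of a self-adjoint matrix polynomial (Gohberg et al., 1982). The use of an orthogonal matrix to parameterize quadratic matrix polynomials with a given spectrum comes from Lancaster and Prells (2005). We prove what we need from these theories directly.

### 1.2 Our contributions

- In Section 2 we prove that the decoder is a reflection of the transposed encoder at every critical point, for any rotation-invariant loss on the residual. This contains the transpose theorems of Kunin et al. and Bao et al.
- In Section 3 we describe the MAP estimates of (1) and the threshold at which they untie.
- In Section 4 we parameterize all critical points of $\mathcal L_\tau$ and compute the index and nullity of the Hessian at each.
- In Section 5 we draw consequences for eigenvector computation, weight alignment, and topology.

## 2 Normalized LAEs

Fix $\lambda,\tau>0$, and assume from now on that no $s_i$ equals $\tau\pm\lambda$. The domain of $\mathcal L_\tau$ is $\{\det M\ne0\}$. If $\theta_i$ are the eigenvalues of $M^\intercal M$, then
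$$\mathcal L_\tau\ge\sum_i(s_m\theta_i-\tau\log\theta_i)+\lambda\big(\|W_1\|_F^2+\|W_2\|_F^2\big).$$
Hence sublevel sets are compact, and the minimum is attained for each sign of $\det M$.

In proofs we write $A=W_1^\intercal$ and $B=W_2$, so that $M=I-BA^\intercal$. Matrix norms and inner products are Frobenius.

### 2.1 One hidden unit in the plane

Take $k=1$, $S=\mathrm{diag}(26,1)$, $\tau=6$ and $\lambda=1$. Theorems 3.1 and 4.2 give four global minima, related by changing the signs of the coordinates. One of them is
$$W_1^\intercal=\sqrt{0.3}\begin{pmatrix}1\\2\end{pmatrix},\qquad W_2=\sqrt{0.3}\begin{pmatrix}2\\-1\end{pmatrix}=\begin{pmatrix}0.8&0.6\\0.6&-0.8\end{pmatrix}W_1^\intercal .$$
The encoder and decoder are perpendicular, and neither is an eigenvector of $S$. Nevertheless $M^\intercal M=\mathrm{diag}(\tfrac14,4)$. A single unit has shrunk the direction of high variance and stretched the direction of low variance.

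### 2.2 Regularization and reflection

By a *reflection* we mean a symmetric matrix $J$ with $J^2=I$. The reflection in the example has a general cause.

**Theorem 2.1 (Reflection Theorem).** *Let $\varphi$ be a differentiable function on $\mathbb R^{m\times m}$, or on the invertible matrices, with $\varphi(OM)=\varphi(M)$ for all orthogonal $O$. Let $\Lambda\succ0$. At every critical point of*
$$\varphi(I-W_2W_1)+\operatorname{tr}(W_1^\intercal\Lambda W_1)+\operatorname{tr}(W_2\Lambda W_2^\intercal),$$
*the matrix $G=\frac12\nabla\varphi(M)$ is symmetric, and $W_2=JW_1^\intercal$ for a reflection $J$. If $GM^\intercal\succeq0$, then $W_2=W_1^\intercal$.*

*Proof.* The critical point equations are
$$GA=B\Lambda,\qquad G^\intercal B=A\Lambda. \tag{2}$$
Invariance gives $\langle G,\Omega M\rangle=0$ for every skew matrix $\Omega$, so $GM^\intercal$ is symmetric. Therefore
$$G=GM^\intercal+GAB^\intercal=GM^\intercal+B\Lambda B^\intercal$$
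is symmetric too. Adding and subtracting the equations (2) now yields
$$G(B\pm A)=\pm(B\pm A)\Lambda .$$
Apply this to the eigenvectors of $\Lambda$. It shows that the columns of $B+A$ lie in the positive spectral subspace of $G$, and those of $B-A$ lie in the negative one. Let $J$ be $-1$ on the negative subspace and $+1$ on its orthogonal complement. Then $JA=B$. If $GM^\intercal\succeq0$, then $G\succeq0$ and $J=I$. ∎

For squared error, $GM^\intercal=MSM^\intercal\succeq0$, and we recover the transpose theorems for both uniform and non-uniform weight decay. For the normalized loss,
$$G=MS-\tau M^{-\intercal}, \tag{3}$$
and $GM^\intercal=MSM^\intercal-\tau I$ can be indefinite.

## 3 Bayesian Models

The covariance fitted by (1) is $\nu(M^\intercal M)^{-1}$. To describe it, define
$$h(z)=\frac\lambda z+\frac\tau{z^2}.$$
For $s>0$, the equation $h(z)=s$ has one positive and one negative root,
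$$z^\pm(s)=\frac{\lambda\pm\sqrt{\lambda^2+4\tau s}}{2s}.$$
We have $z^+(s)<1$ exactly when $s>\tau+\lambda$, and $z^-(s)<-1$ exactly when $s<\tau-\lambda$. Let
$$m_+=\#\{i:s_i>\tau+\lambda\},\qquad m_-=\#\{i:s_i<\tau-\lambda\}.$$
Write $V_p(\mathbb R^k)$ for the manifold of orthonormal $p$-frames in $\mathbb R^k$.

**Theorem 3.1 (Extremes Theorem).** *Let $p=\min(k,m_+)$ and $q=\min(k,m_-)$.*

*(a) At every global minimum of $\mathcal L_\tau$,*
$$M^\intercal M=I+\sum_{i\le p}\big(z^+(s_i)^2-1\big)u_iu_i^\intercal+\sum_{i>m-q}\big(z^-(s_i)^2-1\big)u_iu_i^\intercal .$$
*Moreover, $W_2+W_1^\intercal$ has rank $p$ and $W_2-W_1^\intercal$ has rank $q$.*

*(b) The global minima form a manifold diffeomorphic to $V_p(\mathbb R^k)\times V_q(\mathbb R^k)$.*

*(c) The global minima have $\det M>0$. At every other critical point with $\det M>0$, the Hessian has a negative eigenvalue. The local minima with $\det M<0$ all lie at a single, strictly higher level.*

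*(d) If $s_m>\tau-\lambda$, every critical point is tied. If $s_m<\tau-\lambda$, no global minimum is tied.*

The proof is in Section 4.3. Along a learned direction with root $z$, the fitted variance is $\nu/z^2=(s_i-\lambda/z)/n$. This is the sample variance moved toward $\nu$. When $m_+,m_-\ge k$, the two losses compare as follows.

| | $\mathcal L_\sigma$ | $\mathcal L_\tau$ |
|---|---|---|
| Directions learned | top $k$ | top $k$ and bottom $k$ |
| Decoder | $W_1^\intercal$ | $JW_1^\intercal$ |
| Manifold of minima | $\mathrm O_k$ | $\mathrm O_k\times\mathrm O_k$ |

One can force tying by choosing $\nu$ small, but this option largely disappears when $\nu$ is fitted as well. Hold the prior variance $\kappa=\nu/\lambda$ fixed. The posterior is then stationary in $\nu$ when $\|MX\|^2=m\tau$.

**Corollary 3.2.** *Let $k<m$ and $n\kappa>1$. If a global minimum is tied and satisfies $\|MX\|^2=m\tau$, then*
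$$\frac{s_{k+1}}{s_m}<1+\frac{m}{n\kappa-1}.$$

*Proof.* Here $q=0$, and $s_j-\tau>-\lambda$ for all $j$. Part (a) and the identity $sz^2=\tau+\lambda z$ give
$$0=\|MX\|^2-m\tau=\lambda\sum_{i\le p}z^+(s_i)+\sum_{j>p}(s_j-\tau)\ \ge\ s_{k+1}-\tau-(m-1)\lambda .$$
Divide the resulting bound on $s_{k+1}$ by $s_m>\tau-\lambda$, and use $\tau/\lambda=n\kappa$. ∎

So with a fitted noise level and a large sample, tied optimal weights require the last $m-k$ eigenvalues to be nearly equal.

## 4 Loss Landscapes

We first reduce the critical point equations to one matrix equation. We then solve it through a quadratic eigenvalue problem, whose eigenvectors also diagonalize most of the Hessian.

### 4.1 Critical points

**Proposition 4.1.** *The critical points of $\mathcal L_\tau$ are exactly the pairs obtained as follows. Choose $\mathcal I\subset\{1,\dots,m\}$, and for each $i\in\mathcal I$ choose a root $z_i$ of $h(z)=s_i$. On $E=\operatorname{span}\{u_i:i\in\mathcal I\}$, let $N=\mathrm{diag}(z_i)$. Choose $A$ with columns in $E$ such that*
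$$J=N+AA^\intercal\quad\text{satisfies}\quad J^2=I\ \text{ on }E, \tag{4}$$
*and set $B=JA$.*

*In this situation the columns of $A$ and $B$ span $E$, and every $z_i<1$. On $E$ we have $G=\lambda J$ and $M=JN$. In particular, the critical point determines $\mathcal I$, $J$ and $N$.*

*Proof.* At a critical point, let $E$ be the span of the columns of $A$ and $B$. The proof of Theorem 2.1 shows that $J$ preserves $E$ and that $G=\lambda J$ there. Both $M$ and $M^\intercal$ preserve $E$. Hence so does $S=M^{-1}(G+\tau M^{-\intercal})$, and $E$ is spanned by some of the $u_i$.

On $E$, the matrix $N=JM=J-AA^\intercal$ is symmetric. Substituting $M=JN$ gives
$$S=\lambda N^{-1}+\tau N^{-2}\quad\text{on }E. \tag{5}$$
Thus $N$ commutes with $S$, so it is diagonal, with $h(z_i)=s_i$. Since $N\preceq J\preceq I$ and $h(\pm1)=\tau\pm\lambda$, we have $z_i<1$ and $z_i\neq-1$.

Conversely, given (4) and $B=JA$, we have $M=JN$ on $E$ and $M=I$ on $E^\perp$. Equations (3) and (5) give $G=\lambda J$ on $E$ and $G=S-\tau I$ on $E^\perp$, so (2) holds. The vectors in $E$ orthogonal to the columns of $A$ and $JA$ form a $J$-invariant subspace on which $N=J$. This subspace is zero, because $N$ has no eigenvalue $\pm1$. ∎

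We call the indices in $\mathcal I$ *active*. We write $\ell=|\mathcal I|$ and identify $E$ with $\mathbb R^\ell$.

### 4.2 Critical manifolds

The active indices fall into three disjoint sets, according to the position of $z_i$.

| Set | Size | Requirement | Root |
|---|---|---|---|
| $\mathcal A$ | $\alpha$ | $s_i>\tau+\lambda$ | $z_i=z^+(s_i)\in(0,1)$ |
| $\mathcal B$ | $\beta$ | $s_i<\tau-\lambda$ | $z_i=z^-(s_i)<-1$ |
| $\mathcal C$ | $\gamma$ | $s_i>\tau-\lambda$ | $z_i=z^-(s_i)\in(-1,0)$ |

Let $p$ and $q$ be the multiplicities of $+1$ and $-1$ in $J$ on $E$. They are the ranks of $B+A$ and $B-A$. Put $f=\beta-q$, so that
$$p=\alpha+\gamma+f,\qquad q=\beta-f .$$
We call $(\mathcal A,\mathcal B,\mathcal C,f)$ the *label* of the critical point. A label whose sets are disjoint and meet the requirements in the table is *admissible* if
$$0\le f\le\beta\le k,\qquad p\le k .$$

An admissible label defines $2k$ *slots* $t$, each with a sign $\eta_t$ and a value $z_t$.

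- There are $k$ positive slots. Each $i\in\mathcal A\cup\mathcal C$ occupies one, with value $z_i$. The rest are empty: $f$ have value $-1$, and $k-p$ have value $1$.
- There are $k$ negative slots. Each $i\in\mathcal B$ occupies one, with value $z_i$. The other $k-\beta$ are empty and have value $-1$.

For each sign, let $Z_\pm\in\mathbb R^{k\times k}$ be the diagonal matrix of values. Let $U_\pm\in\mathbb R^{m\times k}$ have column $u_i$ in the slot occupied by $i$, and a zero column in each empty slot.

**Theorem 4.2 (Landscape Theorem).** *A label occurs if and only if it is admissible. The critical points with that label are exactly*
$$\begin{aligned}
W_1&=K^{-1/2}\Big(O_+(I-Z_+^2)^{1/2}U_+^\intercal+O_-(Z_-^2-I)^{1/2}U_-^\intercal\Big),\\
W_2&=\Big(\sum_{i\in\mathcal I}z_iu_iu_i^\intercal+W_1^\intercal W_1\Big)W_1^\intercal ,
\end{aligned}\tag{6}$$
*where $O_+,O_-\in\mathrm O_k$ are such that $K=O_+Z_+O_+^\intercal-O_-Z_-O_-^\intercal\succ0$. They form a compact manifold of dimension*
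$$k\ell-\binom{p+1}2-\binom{q+1}2, \tag{7}$$
*on which $\mathcal L_\tau$ is constant. If $f=0$, then $K\succ0$ always holds, and (6) induces a diffeomorphism from $V_p(\mathbb R^k)\times V_q(\mathbb R^k)$ onto this manifold.*

We prepare for the proof by attaching a latent vector to each slot. At a critical point, define the symmetric matrices
$$\Gamma=A^\intercal A=B^\intercal B,\qquad R=I-A^\intercal JA=I-W_1W_2,\qquad \Psi(z)=z^2I+z\Gamma-R .$$
Let $r_i=A^\intercal u_i$. Written entrywise, equation (4) is
$$r_i^\intercal(z_i+z_j+\Gamma)\,r_j=(1-z_i^2)\,\delta_{ij}\qquad(i,j\in\mathcal I). \tag{8}$$
We also use the symmetric matrices
$$P=\begin{pmatrix}\Gamma&I\\I&0\end{pmatrix},\qquad P^{-1}=\begin{pmatrix}0&I\\I&-\Gamma\end{pmatrix}.$$
The form $P$ is nondegenerate and vanishes on a $k$-dimensional subspace, so it has signature $(k,k)$.

Given $2k$ vectors $v_t\in\mathbb R^k$, let $V$ be the square matrix with columns $(v_t,z_tv_t)$, and let $\eta=\mathrm{diag}(\eta_t)$. The equations $V^\intercal PV=\eta$ and $V\eta V^\intercal=P^{-1}$ are equivalent. In other words,
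$$v_t^\intercal(z_t+z_{t'}+\Gamma)\,v_{t'}=\eta_t\delta_{tt'} \tag{9}$$
holds if and only if
$$\sum_t\eta_tv_tv_t^\intercal=0,\qquad\sum_t\eta_tz_tv_tv_t^\intercal=I,\qquad\sum_t\eta_tz_t^2v_tv_t^\intercal=-\Gamma. \tag{10}$$

**Lemma 4.3.** *The label of every critical point is admissible. There are vectors $v_t$ satisfying (9) and $\Psi(z_t)v_t=0$, with $r_i=|1-z_i^2|^{1/2}v_i$ in the occupied slots. The matrix $R$ is invertible and has exactly $\gamma+f$ negative eigenvalues.*

*Proof.* The relations $B=JA$ and $A=JB$ expand to
$$B=NA+A\Gamma,\qquad NB=AR. \tag{11}$$
Hence $N^2A+NA\Gamma=AR$, which says that $\Psi(z_i)r_i=0$. By (8), $r_i\neq0$. Furthermore,
$$\Psi(1)=A^\intercal(I+J)A,\qquad\Psi(-1)=-A^\intercal(I-J)A,$$
and these matrices have ranks $p$ and $q$.

The eigenvectors of $T=\begin{pmatrix}0&I\\R&-\Gamma\end{pmatrix}$ are the vectors $(v,zv)$ with $\Psi(z)v=0$. We have found $\ell+(k-p)+(k-q)=2k$ independent ones, so $T$ is diagonalizable. Since $PT=\mathrm{diag}(R,I)$ is symmetric, distinct eigenspaces are $P$-orthogonal. Hence $P$ is nondegenerate on each of them.

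We now count signs. By (8), $P$ is positive on the eigenvectors indexed by $\mathcal A\cup\mathcal C$, and negative on those indexed by $\mathcal B$. It is positive on the eigenspace of $1$, because $2I+\Gamma\succ0$. The total signature is $(k,k)$. So on the eigenspace of $-1$, which has dimension $k-q$, there are $k-\beta$ negative directions and $\beta-q=f$ positive ones. These counts are nonnegative, and $p\le k$, so the label is admissible. Choosing a $P$-orthonormal eigenbasis gives the $v_t$.

Finally, $V^\intercal\mathrm{diag}(R,I)V=\mathrm{diag}(\eta_tz_t)$. The entries on the right are nonzero, and exactly $\gamma+f$ of them are negative. ∎

Since $\det M=\det R$, the sign of the Jacobian at a critical point is $(-1)^{\gamma+f}$.

**Lemma 4.4.** *At a critical point, every symmetric $\ell\times\ell$ matrix has the form $aA^\intercal+Aa^\intercal+Y$, where $a\in\mathbb R^{\ell\times k}$ and $Y$ is symmetric and anticommutes with $J$.*

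*Proof.* A symmetric matrix orthogonal to all of these annihilates $A$ and commutes with $J$. It therefore annihilates $JA$ as well, and so vanishes on $E$. ∎

*Proof of Theorem 4.2.* **Every critical point has the form (6).** Take the vectors of Lemma 4.3. By the first identity in (10), the sums of $v_tv_t^\intercal$ over the positive and the negative slots agree. The $v_t$ span $\mathbb R^k$, so the common sum is positive definite. Call it $K^{-1}$. For each sign, the $k$ vectors $K^{1/2}v_t$ are then the columns of an orthogonal matrix $O_\pm$. The second identity in (10) becomes the stated formula for $K$. The relations $r_i=|1-z_i^2|^{1/2}v_i$ and $B=JA$ become (6).

**Every pair (6) is critical, with the given label.** Let $v_t$ be the columns of $K^{-1/2}O_\pm$. The first two identities in (10) hold by construction. In every slot $|1-z_t^2|=\eta_t(1-z_t^2)$, and this number vanishes in the empty slots. Thus
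$$\Gamma=\sum_t\eta_t(1-z_t^2)v_tv_t^\intercal ,$$
which gives the third identity. So (9) holds, and (8) follows. By Proposition 4.1 the pair is critical, with the given sets $\mathcal A,\mathcal B,\mathcal C$.

Multiply the diagonal entries of (9) by $\eta_tz_t$, sum over $t$, and apply (10). The result is
$$\|W_1\|^2=\|W_2\|^2=\operatorname{tr}\Gamma=-\sum_tz_t. \tag{12}$$
Hence $\operatorname{tr}J=\operatorname{tr}N+\operatorname{tr}\Gamma$ is minus the sum of the empty values, which equals $p-q$. So $f$ is as given. Equation (12), together with $M^\intercal M=N^2\oplus I$, shows that the label determines the loss.

**Every admissible label occurs.** Choose permutation matrices $O_\pm$ that match each positive slot of value $-1$ with an occupied negative slot. This is possible because $f\le\beta$. Then $K$ is diagonal with positive entries.

**Manifold structure.** The reflections of $E$ with trace $p-q$ form a manifold of dimension $pq$. Its tangent space at $J$ consists of the symmetric matrices that anticommute with $J$. By Lemma 4.4, the map $A\mapsto N+AA^\intercal$ is transverse to this manifold. The preimage therefore has dimension $k\ell-\binom{\ell+1}2+pq$, which equals (7). It is compact by (12).

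**The case $f=0$.** Now $Z_+\succ-I$ and $Z_-\preceq-I$, so $K\succ0$. Let $o_i$ be the occupied columns of $O_\pm$. Then
$$K=2I-\sum_{i\in\mathcal I}(1-\eta_iz_i)\,o_io_i^\intercal .$$
So (6) depends only on these columns, which form a point of $V_p(\mathbb R^k)\times V_q(\mathbb R^k)$. Multiplying by $K^{-1/2}$ on both sides gives
$$2K^{-1}=I+\sum_{i\in\mathcal I}(1-\eta_iz_i)\,v_iv_i^\intercal .$$
This recovers $K$, and then $o_i=K^{1/2}v_i$, smoothly from $W_1$. ∎

Suppose $f=0$ and $p=q=k$. A latent rotation multiplies $O_+$ and $O_-$ on the left by the same matrix. The product $W=W_2W_1$ determines $W_1$ up to such a rotation, since $W^\intercal W=(W_1^\intercal W_1)^2$. Hence the products $W$ are in bijection with the matrices $O_+^\intercal O_-\in\mathrm O_k$.

When $O_+^\intercal O_-$ is a permutation at a global minimum, it pairs each principal direction with a minor direction, and each pair shares a unit as in Section 2.1. General orthogonal matrices mix these pairings without changing the likelihood or the prior density.

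### 4.3 Local curvature

A function is *Morse–Bott* if its critical set is a union of manifolds and its Hessian is nondegenerate in the normal directions. The *index* is the number of negative eigenvalues of the Hessian. In the next statement, $h(z_t)$ equals $s_i$ for a slot occupied by $i$, and $\tau\pm\lambda$ for an empty slot of value $\pm1$.

**Theorem 4.5 (Curvature Theorem).** *The normalized loss is Morse–Bott. On the manifold with label $(\mathcal A,\mathcal B,\mathcal C,f)$, its index is $d_{\rm out}+d_{\rm in}$, where*
$$\begin{aligned}
d_{\rm out}&=\#\big\{(t,j):\ j\notin\mathcal I,\ \ \eta_t\,(h(z_t)-s_j)<0\big\},\\
d_{\rm in}&=\binom{\gamma+f}2+\alpha f+\#\{(i,j)\in\mathcal A\times\mathcal C:\ i<j\}.
\end{aligned}$$

In words, a positive slot can descend toward any inactive direction of higher variance, and a negative slot toward any inactive direction of lower variance.

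*Proof.* Perturb $(A,B)$ by $(\delta A,\delta B)$, and put $\Delta=\delta B\,A^\intercal+B\,\delta A^\intercal$. The second-order term of the loss is
$$H=\operatorname{tr}(\Delta S\Delta^\intercal)+\tau\operatorname{tr}\big((M^{-1}\Delta)^2\big)-2\langle G,\delta B\,\delta A^\intercal\rangle+\lambda\big(\|\delta A\|^2+\|\delta B\|^2\big). \tag{13}$$
For $j\notin\mathcal I$, the sign change $u_j\mapsto-u_j$ preserves the loss and fixes the critical point. Hence $H$ splits into a block $H_j$ for each inactive $j$, and a block $H_E$ for perturbations with columns in $E$.

For $H_j$, take $\delta A=u_ja^\intercal$ and $\delta B=u_jb^\intercal$ with $a,b\in\mathbb R^k$. Using $M^{-1}B=N^{-1}A$ and $Gu_j=(s_j-\tau)u_j$, we get
$$H_j=b^\intercal(A^\intercal SA+\lambda)b+2a^\intercal(\tau A^\intercal N^{-1}A+\tau-s_j)b+a^\intercal(\lambda+s_j\Gamma)a .$$
By (11), $N^{-1}A=BR^{-1}$. Therefore $A^\intercal N^{-1}A=R^{-1}-I$ and $A^\intercal N^{-2}A=R^{-1}\Gamma R^{-1}$. With (5), this yields
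$$H_j=b^\intercal(\lambda R^{-1}+\tau R^{-1}\Gamma R^{-1})b+2a^\intercal(\tau R^{-1}-s_j)b+a^\intercal(\lambda+s_j\Gamma)a .$$

Consider the vectors $(a_t,b_t)=(v_t,(z_t+\Gamma)v_t)$. They form a basis because $V$ is invertible. They satisfy $R^{-1}b_t=v_t/z_t$ because $\Psi(z_t)v_t=0$. Collecting the terms in $\lambda$, $\tau$ and $s_j$, the $(t,t')$ entry of $H_j$ in this basis is
$$\Big(\frac\lambda{z_t}+\frac\tau{z_tz_{t'}}-s_j\Big)\,v_t^\intercal(z_t+z_{t'}+\Gamma)v_{t'}=\eta_t\big(h(z_t)-s_j\big)\delta_{tt'} .$$
So the inactive blocks are nondegenerate, with total index $d_{\rm out}$.

Proposition A.1 shows that $H_E$ has index $d_{\rm in}$, and that its nullity is the dimension (7) of the critical manifold. ∎

*Proof of Theorem 3.1.* Since the loss is Morse–Bott, its local minima are the critical points of index zero. We list the labels for which this can happen.

The negative slots contribute nothing to $d_{\rm out}$ exactly when $\mathcal B$ consists of the last $\min(k,m_-)$ indices. Also, $d_{\rm in}=0$ forces $\gamma+f\le1$. This leaves three cases.

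1. Suppose $\gamma=f=0$. The positive slots contribute nothing exactly when $\mathcal A$ consists of the first $\min(k,m_+)$ indices.
2. Suppose $\mathcal C=\{c\}$ and $f=0$. An index $i<c$ cannot be inactive, by $d_{\rm out}=0$. It cannot lie in $\mathcal A$, by $d_{\rm in}=0$. It cannot lie in $\mathcal B$, since $s_i>s_c>\tau-\lambda$. Thus $c=1$ and $s_1>\tau-\lambda$. Then $d_{\rm out}=0$ forces $\mathcal A=\{i:2\le i\le\min(k,m_+)\}$.
3. Suppose $\gamma=0$ and $f=1$. Then $\alpha=0$, and no inactive $j$ has $s_j>\tau-\lambda$. Thus $s_1<\tau-\lambda$.

Case 1 has $\det M>0$. Cases 2 and 3 have $\det M<0$ and exclude each other. So there is exactly one label of index zero for each sign of $\det M$.

In cases 2 and 3, exactly one positive slot has a negative value $z$. Replace this value by $|z|$ and apply (6). The derivation of (4) and (12) from (6) did not use $h(z_i)=s_i$. So the new weights have the same $M^\intercal M$, and by (12) their penalty is smaller by $4\lambda|z|$. The global minima are therefore those of case 1.

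Parts (a)–(c) now follow from Theorem 4.2. For (d), if $m_-=0$, then every label has $\beta=0$ and hence $q=0$. If $m_->0$, part (a) gives $W_2\ne W_1^\intercal$. ∎

## 5 Implications

### 5.1 Eigenvector algorithms

The loss is analytic with compact sublevel sets. So gradient flow preserves the sign of $\det M$ and, by Łojasiewicz's theorem, converges to a critical point. The stable set of a Morse–Bott critical manifold of positive index has measure zero. Hence gradient flow reaches a global minimum from almost every initialization with $\det M>0$. All sufficiently small initializations lie in this region.

At a minimum, the columns of $W_1^\intercal$ and $W_2$ span a space of dimension at most $2k$. Diagonalizing $M^\intercal M$ on this space returns the individual eigenvectors from both ends of the spectrum. An eigenvalue $\theta<1$ corresponds to $s_i=h(\sqrt\theta)$, and an eigenvalue $\theta>1$ to $s_i=h(-\sqrt\theta)$. Since $\det M=\det(I_k-W_1W_2)$, training inverts only a $k\times k$ matrix.

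### 5.2 Neural alignment

Theorem 2.1 separates the Transpose Theorem into two parts. Weight decay and rotation invariance make the backward weights a reflection of the forward weights. Positivity of $GM^\intercal$ then makes the reflection trivial.

Squared error has this positivity because it always rewards a smaller residual. The normalized loss instead rewards a white residual, and so it amplifies weak directions. A circuit trained on this objective can have optimal forward and backward weights that are perpendicular, as in Section 2.1. If $m_+=0$ and $m_->0$, they are exactly opposite.

### 5.3 Morse homology

By Lemma 4.3, the recurrent dynamics $\dot x=-Mx+\varepsilon$ are stable at a critical point exactly when $\gamma=f=0$. There the index is
$$d_{\mathcal A}+(k-\alpha)(m_+-\alpha)+d_{\mathcal B}+(k-\beta)(m_--\beta).$$
Here $d_{\mathcal A}$ counts the pairs $j<i$ with $i\in\mathcal A$ and $j\notin\mathcal A$. Likewise, $d_{\mathcal B}$ counts the pairs $j>i$ with $i\in\mathcal B$ and $j\notin\mathcal B$. Each half has the form of the index in Kunin et al., with $m$ replaced by the number of eigenvalues beyond the relevant threshold. So these critical manifolds and their indices are those of a product of two LAE landscapes, one for each end of the spectrum.

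The other labels are needed to account for the topology of the domain. For $k=1$, the region $\{\det M<0\}=\{W_1W_2>1\}$ is homotopy equivalent to the sphere $\mathbb S^{m-1}$. Counting its critical points with the signs given by Theorem 4.5 yields $2\sum_{d=0}^{m-1}(-1)^d$, the Euler characteristic of that sphere.

## 6 Conclusion

The generative model associated with the regularized LAE has an exactly solvable landscape. Weight decay ties its weights up to a reflection, which is trivial at all critical points precisely when $s_m>\tau-\lambda$. Below this threshold the model learns from both ends of the spectrum with the same hidden units. Gradient flow from almost every small initialization finds a MAP estimate.

## Appendix A. Deferred Proofs

**Proposition A.1.** *The active block $H_E$ has index $d_{\rm in}$ and nullity (7).*

*Proof.* Write $\delta A=a$ and $\delta B=Jb$ with $a,b\in\mathbb R^{\ell\times k}$, and let $D=bA^\intercal+Aa^\intercal$. Then $\Delta=JD$, and (13) becomes
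$$H_E(a,b)=F(D)+\lambda\|b-a\|^2,\qquad F(D)=\operatorname{tr}(DSD^\intercal)+\tau\operatorname{tr}\big((N^{-1}D)^2\big).$$
We will realize $H_E$ as a restriction of a nondegenerate form whose index is easy to read.

**Step 1: the form $F$ on $\mathbb R^{\ell\times\ell}$.** Each $D_{ii}^2$ has the positive coefficient $s_i+\tau/z_i^2$. For $i\neq j$, the pair $(D_{ij},D_{ji})$ contributes the block
$$\begin{pmatrix}s_j&\tau/(z_iz_j)\\ \tau/(z_iz_j)&s_i\end{pmatrix}.$$
Its trace is positive, and its determinant has the sign of $(s_iz_i^2)(s_jz_j^2)-\tau^2$.

Put $g^\pm(s)=s\,z^\pm(s)^2=\tau+\lambda z^\pm(s)$. Then $g^+>\tau>g^->0$ and $g^+g^-=\tau^2$, and $g^+$ is strictly decreasing. So the determinant is positive if both indices lie in $\mathcal A$, and negative if neither does. If only $i$ lies in $\mathcal A$, it has the sign of $g^+(s_i)-g^+(s_j)$, which is the sign of $s_j-s_i$.

Let $c=\#\{(i,j)\in\mathcal A\times\mathcal C:i<j\}$. Every index of $\mathcal A$ precedes every index of $\mathcal B$. Hence $F$ is nondegenerate, with
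$$\operatorname{ind}F=\binom{\beta+\gamma}2+\alpha\beta+c .$$

**Step 2: an identity.** By (5),
$$F(D)=\lambda\operatorname{tr}(DN^{-1}D^\intercal)+\tfrac\tau2\|DN^{-1}+N^{-1}D^\intercal\|^2 .$$
Let $\Omega$ be any skew $\ell\times\ell$ matrix. Replacing $D$ by $D+\Omega N$ leaves the second term unchanged, so
$$F(D+\Omega N)=F(D)+2\lambda\langle D,\Omega\rangle+\lambda\operatorname{tr}(\Omega N\Omega^\intercal).$$
Let $\Omega_+$ and $\Omega_-$ be the diagonal blocks of $\Omega$ on the $+1$ and $-1$ eigenspaces of $J$. Since $N=J-AA^\intercal$,
$$\langle D,\Omega\rangle=\langle b-a,\Omega A\rangle,\qquad \operatorname{tr}(\Omega N\Omega^\intercal)=\|\Omega_+\|^2-\|\Omega_-\|^2-\|\Omega A\|^2 .$$
Combining these equations gives, for every $\Omega$,
$$H_E(a,b)=F(D+\Omega N)+\lambda\|b-a-\Omega A\|^2-\lambda\|\Omega_+\|^2+\lambda\|\Omega_-\|^2. \tag{14}$$

**Step 3: reduction.** On $\mathbb R^{\ell\times\ell}\times\mathbb R^{\ell\times k}\times\mathfrak{so}(p)\times\mathfrak{so}(q)$, define
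$$Q(D',e,\Omega_+,\Omega_-)=F(D')+\lambda\|e\|^2-\lambda\|\Omega_+\|^2+\lambda\|\Omega_-\|^2 .$$
This form is nondegenerate, with index $\operatorname{ind}F+\binom p2$. Equation (14) says that $Q(\Phi(a,b,\Omega))=H_E(a,b)$, where $\Phi$ is the linear map
$$\Phi(a,b,\Omega)=(D+\Omega N,\ b-a-\Omega A,\ \Omega_+,\ \Omega_-).$$
Let $\mathcal V$ be the image of $\Phi$, and let $\mathcal K=\{\Phi(0,0,\Omega)\}\subset\mathcal V$. Since $N$ is invertible, $\dim\mathcal K=\binom\ell2$. Since $Q\circ\Phi$ does not depend on $\Omega$, we have $\mathcal V\subset\mathcal K^\perp$, where orthogonality is taken with respect to $Q$.

We claim that equality holds. In the variables $a$, $\Omega$ and $e=b-a-\Omega A$, the first component of $\Phi$ is
$$D'=aA^\intercal+Aa^\intercal+eA^\intercal+\Omega J .$$
Fix $e$, $\Omega_+$ and $\Omega_-$. As the off-diagonal part of $\Omega$ varies, its product with $J$ ranges over all symmetric matrices that anticommute with $J$. By Lemma 4.4, the symmetric part of $D'$ can then be prescribed freely. So $\mathcal V$ has codimension at most $\binom\ell2$, which proves that $\mathcal V=\mathcal K^\perp$.

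The subspace $\mathcal K$ is totally isotropic. Restricting a nondegenerate form to $\mathcal K^\perp$ lowers both its positive and its negative index by $\dim\mathcal K$. Pulling back along the surjection $\Phi$ changes neither. Using $\ell=\alpha+\beta+\gamma$ and $p=\alpha+\gamma+f$, we conclude that
$$\operatorname{ind}H_E=\binom{\beta+\gamma}2+\alpha\beta+c+\binom p2-\binom\ell2=\binom{\gamma+f}2+\alpha f+c=d_{\rm in}.$$
Likewise,
$$\operatorname{rank}H_E=\ell^2+k\ell+\binom p2+\binom q2-2\binom\ell2=k\ell+\binom{p+1}2+\binom{q+1}2 .$$
Subtracting the rank from $2k\ell$ gives (7). ∎
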